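# Sublogarithmic Expected Regret Against the Optimal Worst-Case Cost in Input-Constrained LQR of Unknown Stable Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the input-constrained linear quadratic regulator for an unknown discrete-time plant whose disturbance lies in a known $\ell_\infty$ ball. The plant is Schur stable, controllable, and observable through the state cost. We construct a randomized receding-horizon controller that needs no training data, respects the input bounds, and is robustly stabilizing. For every disturbance independent of the controller's random numbers, its expected $T$-step cost exceeds the optimal worst-case cost for the known plant by $O((\log T)^{1-\beta_0})$, where $\beta_0>0$ depends only on the dimensions. For a scalar state, a variant that never stops probing has bounded expected excess. In contrast, with $m\ge3$ inputs and no training data, every deterministic controller has an excess of nearly $T^{1-2/m}$ on some such plant. The controllers use exact min-max value functions, and computational efficiency is not claimed.

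## I. INTRODUCTION

The linear quadratic regulator (LQR) has no closed-form solution in general once the inputs are bounded. If the plant is known and the disturbance is only known to be bounded, the best guaranteed cost is given by min-max feedback control [1]. We ask how much more must be paid when the plant is unknown.

Data-driven control usually designs for all plants consistent with the measurements [2], [3]. Zheng and Sznaier [4] update this set online and enforce input bounds in a receding-horizon (RH) manner. Their main result [4, Thm. 3] asserts constraint satisfaction, asymptotic stability, and minimization of an upper bound on the cost. It presupposes that a robust semidefinite program is feasible for the initial data, and its Lyapunov argument propagates the state without the disturbance. The gap between the bound and the optimal cost is not estimated. Other recent adaptive predictive controllers with input constraints also concentrate on feasibility and stability [5], [6].

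Regret analysis estimates such gaps. Under independent stochastic noise, constrained LQR admits regret of order $T^{2/3}$ or $T^{1/2}$, up to logarithms, against various policy classes [7], [8]. Polylogarithmic regret is known in unconstrained problems with partly known dynamics [9]. For arbitrary bounded disturbances and no constraints, regret $\tilde O(\sqrt T)$ is possible against the best linear controller in hindsight [10].

Our benchmark is different from these: it is the optimal worst-case cost of the true plant over all admissible nonlinear controllers. The closest work is that of Sokolov [11], who approaches the known-plant worst-case asymptotic error by selecting an unfalsified model with the best guaranteed performance. Consistent model chasing [12] bounds the number of violations of an objective that can be met with a margin. Regret against a maximin value is studied for bandits and decision processes in [13]. We know of no earlier logarithmic or smaller bound for this benchmark in LQR without assumptions on the noise distribution.

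For Schur stable, controllable plants that are observable through the cost, with a known noise bound, the contributions are as follows:

1. A controller that needs no initial feasibility, satisfies the constraints, and is robustly stabilizing under persistent noise. Its expected regret is $O((\log T)^{1-\beta_0})$, uniformly over disturbances independent of its random numbers (Theorem 3).
2. An estimator whose expected error is a small multiple of the mean distance of the disturbance from the vertices of its box (Lemma 1). Min-max control saves an amount proportional to the same distance (Theorem 1), and this saving pays for learning.
3. For a scalar state, bounded expected regret for a variant that never stops probing. With $m\ge3$ inputs and no training data, deterministic controllers have polynomial regret (Section V).

Section II states the problem. Section III treats a known model and Section IV an unknown one. Section V analyzes scalar plants, and Section VI concludes.

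## II. PRELIMINARIES

### A. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. For a function $h$, let $\|h\|_\kappa=\sup_{|x|\le\kappa}|h(x)|$. Put $p=n+m$, $z=(x,u)\in\mathbb R^p$, $\theta=[A\ B]$, and

$$U=[-1,1]^m,\qquad W=[-\epsilon,\epsilon]^n,\qquad \ell(z)=x^\top Qx+u^\top Ru,$$

where $\epsilon>0$, $Q\succeq0$ and $R\succ0$. The $\ell_1$ distance from $w\in\mathbb R^n$ to the vertices of $W$ is

$$d(w)=\sum_{l=1}^n\big||w_l|-\epsilon\big|.$$

For $\kappa\ge1$, the compact sets

$$\Theta_\kappa=\Big\{\theta:\ \sum_{t\ge0}\|A^t\|_2\le\kappa,\ \|B\|_2\le\kappa\Big\}$$

increase to the set of all Schur stable plants. Ties in minimizations are broken by a fixed measurable rule.

### B. Worst-Case LQR

A *plan* $\phi$ is a sequence of maps $u_t=\phi_t(w_0,\dots,w_{t-1})\in U$. Let $c_T=\sum_{t<T}\ell(z_t)$ be its cost along $x_{t+1}=\theta z_t+w_t$ from $x_0=x$. Define

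$$V_T(x;\theta)=\inf_\phi\ \sup_{w_t\in W}c_T,\qquad J(\theta)=\lim_{T\to\infty}V_T(0;\theta)/T .$$

Theorem 1 shows that the limit exists for stable plants.

Randomization cannot improve on $V_T$. The mean inputs of a causal randomized controller form a plan, and this plan generates the mean trajectory. By Jensen's inequality, every controller with inputs in $U$ satisfies

$$\sup_w\ \mathbb E\,c_T\ge V_T(x_0;\theta),\tag{1}$$

where the supremum is over deterministic sequences in $W$.

### C. Problem Formulation

The plant is

$$x_{k+1}=\theta^*z_k+w_k,\qquad u_k\in U,\quad w_k\in W.$$

The controller observes the state and knows $\epsilon,Q,R$, but not $\theta^*=[A^*\ B^*]$.

**Assumption 1.** $A^*$ is Schur stable, $(A^*,B^*)$ is controllable, and $(A^*,Q)$ is observable.

A disturbance is *oblivious* if it is independent of the controller's random numbers. It may be any deterministic sequence in $W$, or have any joint law. Since no law is specified, we evaluate the expected quadratic cost of [4] in the worst case over laws.

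**Problem 1.** Find a stabilizing controller with $u_k\in U$ that makes the expectation of

$$\mathcal R_T=\sum_{k<T}\big(\ell(z_k)-J^*\big),\qquad J^*=J(\theta^*),$$

small uniformly over oblivious disturbances.

Unless stated otherwise, $C$ denotes constants depending only on $\theta^*,\epsilon,Q,R$ and an upper bound on $|x_0|$. Stability of $A^*$ gives such a constant $Z$ with $|z_k|\le Z$ for all admissible inputs and disturbances.

## III. RECEDING-HORIZON MIN-MAX LQR

For a stable model $\theta$ and a slack $\delta\ge0$, define

$$h_{\theta,\delta}(x)=\inf_\phi\ \sup_w\ \sup_{T\ge n}\big[c_T-TJ(\theta)-(T-n)\delta\big].\tag{2}$$

This is a min-max version of the available storage of Willems [14]. It is nonincreasing in $\delta$. The RH law with terminal cost (2) is

$$\mu_{\theta,\delta}(x)=\arg\min_{u\in U}\Big[\ell(x,u)+\max_{w\in W}h_{\theta,\delta}(Ax+Bu+w)\Big].$$

Let $\lambda(\theta)\ge0$ be the minimum of $c_n$ over $|x_0|=1$ and unconstrained inputs, with $w=0$. It is the least eigenvalue of a Schur complement, so it is continuous in $\theta$. Observability gives $\lambda(\theta^*)>0$.

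**Theorem 1.** There is $C_0$, depending only on $n,m,\epsilon,Q,R$, such that the following holds with $L=C_0\kappa^7$. Let $\theta,\theta'\in\Theta_\kappa$, $r=\|\theta-\theta'\|$, $|x|,|x'|\le\kappa$, and $h=h_{\theta,\delta}$.

1. $|V_T(x;\theta)-TJ(\theta)|\le L$ for all $T$, and $|J(\theta)-J(\theta')|\le Lr$.
2. $h$ is convex, $|h(x)|\le L$, and $|h(x)-h(x')|\le L|x-x'|$.
3. If $Lr\le\delta/2$, then
$$h_{\theta',2\delta}(x)-n\delta\le h(x)\le h_{\theta',\delta/2}(x)+n\delta.\tag{3}$$
4. For all $u\in U$ and $w\in W$, with $z=(x,u)$,
$$\ell(z)+h(x')-h(x)\le J(\theta)+\delta-\lambda(\theta)\epsilon\,d(w)+L|u-\mu_{\theta,\delta}(x)|+L|x'-\theta z-w|.\tag{4}$$

*Proof.* In this proof, $C$ depends only on $n,m,\epsilon,Q,R$.

**Sensitivity.** Fix a plan and a disturbance. From initial states of norm at most $\rho$, with $\rho\ge1$, we have $|z_t|\le C\kappa^2\rho$. Two such trajectories differ by $A^t$ times their initial difference. Hence $c_T$ is $C\kappa^3\rho$-Lipschitz on that ball, uniformly in $T$.

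From $|x|\le\kappa$ we have $|z_t|\le C\kappa^2$. Replacing $\theta$ by $\theta'$ then moves each state by at most $C\kappa^3r$, and changes $c_T$ by at most $CT\kappa^5r$. These bounds survive infima and suprema.

**Average cost.** Dynamic programming gives $V_{T+S}(0)=\inf_\phi\sup_w[c_T+V_S(x_T)]$. For $|y|\le C\kappa^2$ we have $|V_S(y)-V_S(0)|\le C\kappa^7$. Therefore

$$|V_{T+S}(0)-V_T(0)-V_S(0)|\le C\kappa^7 .$$

Fekete's lemma, applied to $C\kappa^7\pm V_T(0)$, shows that $J(\theta)$ exists and that $|V_T(y)-TJ(\theta)|\le C\kappa^7$ for these $y$. Item 1 follows.

**Storage bounds.** The dynamic programming plan for horizon $S$ satisfies $c_T+V_{S-T}(x_T)\le V_S(x)$. Thus $c_T-TJ(\theta)\le C\kappa^7$ for all $w$ and $T\le S$. The plans with this last property form nonempty closed sets, decreasing in $S$, in a product of copies of $U$. By compactness, one plan works for all $T$.

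Hence $-nJ(\theta)\le h(x)\le C\kappa^7$, where $J(\theta)\le C\kappa^4$. The sensitivity bounds give the Lipschitz estimate and

$$h_{\theta',\delta+Lr}(x)\le h_{\theta,\delta}(x)+nLr .$$

Using this in both directions, with monotonicity in the slack, proves (3).

**Convexity.** For fixed $w$ and $T\ge n$, the quadratic part of $c_T$ in $(x,u_0,u_1,\dots)$ is the noise-free cost, which is at least $\lambda(\theta)|x|^2$. So $c_T-\lambda(\theta)|x|^2$ is jointly convex in $(x,\phi)$. Suprema and partial minimization preserve convexity, so $h-\lambda(\theta)|\cdot|^2$ is convex.

Given $w\in W$, let $v$ be a random vertex of $W$ with mean $w$. For every $y$,

$$\mathbb E\,h(y+v)\ge h(y+w)+\lambda(\theta)\sum_l(\epsilon^2-w_l^2)\ge h(y+w)+\lambda(\theta)\epsilon\,d(w).\tag{5}$$

**Dissipation.** Take a plan within $\eta$ of the infimum in (2), with first input $u_0$. Using its tail as a plan from the next state gives

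$$\ell(x,u_0)+\max_{w\in W}h(Ax+Bu_0+w)\le h(x)+J(\theta)+\delta+\eta .$$

The same inequality therefore holds for $\mu_{\theta,\delta}(x)$ with $\eta=0$. Combine it with (5). Changing the input to $u$ and the successor to $x'$ costs at most the last two terms of (4), because $h$ is $C\kappa^5$-Lipschitz on the ball of radius $C\kappa^2$. ∎

## IV. DATA-DRIVEN RECEDING-HORIZON LQR

With epochs of doubling length, a constant loss per epoch already produces regret $\log T$. Probing, model error and changes of terminal cost must therefore each cost $o(1)$ per epoch on average. We use small probes, search optimistically near the estimate, and admit only models with nearly equal terminal costs. The remaining loss is proportional to $\sum_k d(w_k)$. It is paid by the negative term in (4), collected in rare random epochs.

### A. Probing and Estimation

Let $g=(n+1)(p+5)$. Consider an epoch of $N$ steps, an integer $\nu\ge g$ with $N\ge2(n+1)\nu$, and an amplitude $\sigma\in(0,1]$. Let $\bar u_k\in U$ be any causal nominal input.

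Take $\nu$ consecutive windows of length $\lfloor N/\nu\rfloor$. In window $i$, draw a time $t_i$ uniformly, excluding the first $n$ times. At $k=t_i-n,\dots,t_i$ apply

$$u_k=(1-\sigma)\bar u_k+\sigma\zeta_k,\qquad \zeta_k\text{ independent and uniform on }U.$$

At all other times apply $\bar u_k$. Write $z^i=z_{t_i}$, $w^i=w_{t_i}$, $y^i=x_{t_i+1}$ and $\zeta^i=(\zeta_{t_i},\dots,\zeta_{t_i-n})$.

The *pilot estimate* $\bar\theta$ minimizes

$$D(\theta)=\frac1\nu\sum_i d(y^i-\theta z^i)$$

over $\Theta_\kappa$. Put $\bar D=D(\bar\theta)$.

The *refined estimate* $\hat\theta$ equals $\bar\theta$ if $\bar D=0$. Otherwise, let $\tau$ be the integer power of two in $[\nu^{1/4}\bar D,2\nu^{1/4}\bar D)$. Define

$$f_\tau(t)=\int_0^t\mathbf 1\big\{\big||t'|-\epsilon\big|\le\tau\big\}\,dt',$$

applied entrywise to vectors, and

$$\Phi=\frac1\nu\sum_if_\tau(y^i-\bar\theta z^i)\zeta^{i\top},\qquad \Psi=\frac1\nu\sum_iz^i\zeta^{i\top}.$$

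Let $\hat\Gamma$ minimize $F(\Gamma)=\|\Phi-\Gamma\Psi\|^2+\nu^{-1/2}\|\Gamma\|^2$. Then $\hat\theta$ is a point of $\Theta_\kappa$ nearest to $\bar\theta+\hat\Gamma$.

The function $f_\tau$ is a Huber-type score [15] centered at the vertices. Correlating with random inputs to overcome adversarial noise is a known technique [16], and the proof below uses the small-ball method [17].

**Lemma 1.** Let Assumption 1 hold and $\theta^*\in\Theta_\kappa$. Fix the disturbance and the history before the epoch. Let $S=\sum_kd(w_k)$ over the epoch, and let $s=D(\theta^*)\ge\bar D$. Then $\mathbb Es\le4S/N$. Conditionally on the times $t_i$, which determine $s$:

1. $\|\bar\theta-\theta^*\|\le\bar D/\chi$ for a random $\chi\in(0,1]$ with $\mathbb E\chi^{-4}\le C\sigma^{-g}$.
2. If $\sigma=1$, then $\mathbb E\|\hat\theta-\theta^*\|\le C\nu^{-1/4}s$.

*Proof.* Each $t_i$ has at least $N/(4\nu)$ possible values, which gives $\mathbb Es\le4S/N$. Now fix these times, and let $\mathcal F_k$ be generated by the variables $\zeta$ drawn before time $k$.

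**Anti-concentration under feedback.** We have

$$z^i=\sum_{l=0}^nG_lu_{t_i-l}+(\text{an }\mathcal F_{t_i-n}\text{-measurable vector}),$$

where $G_0=\begin{bmatrix}0\\ I\end{bmatrix}$ and $G_l=\begin{bmatrix}(A^*)^{l-1}B^*\\0\end{bmatrix}$ for $l\ge1$. By controllability, $G=[G_0\ \cdots\ G_n]$ has rank $p$. So there is $c_0>0$ with $\max_l|G_l^\top e|\ge c_0$ for all unit $e\in\mathbb R^p$.

Fix such an $e$, a real number $y$, and $\eta\in(0,1]$. Put $\omega=\eta^{1/(n+1)}$, and let $l$ be the least index with $|G_l^\top e|\ge c_0\omega^{n-l}$. The terms with smaller index contribute at most $C\omega^{n-l+1}$ to $e^\top z^i$, and $\eta\le\omega^{n-l+1}$.

Thus the event $|y+e^\top z^i|\le C\eta$ confines $\sigma e^\top G_l\zeta_{t_i-l}$ to an $\mathcal F_{t_i-l}$-measurable interval of length $C\omega^{n-l+1}$. This variable has density at most $C/(\sigma\omega^{n-l})$. Hence

$$\mathbb P\big(|y+e^\top z^i|\le C\eta\ \big|\ \mathcal F_{t_i-n}\big)\le C'\eta^{1/(n+1)}/\sigma.\tag{6}$$

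**Pilot estimate.** Form $\lfloor\nu/g\rfloor$ disjoint groups of $g$ probes. For a group $\mathcal G$, put

$$\chi_{\mathcal G}=\inf_{\theta\ne\theta^*}\frac{\sum_{i\in\mathcal G}d(y^i-\theta z^i)}{\|\theta-\theta^*\|}.$$

Suppose $\chi_{\mathcal G}<\eta\le1$, and take a $\theta$ witnessing this. Write the largest row of $\theta^*-\theta$, say row $l$, as $\rho e^\top$ with $\rho>0$ and $|e|=1$. There are $v_i\in\{\pm\epsilon\}$ such that

$$|(w^i_l-v_i)/\rho+e^\top z^i|\le\sqrt n\,\eta\qquad(i\in\mathcal G).$$

For each of the $n2^g$ choices of $(l,v)$, the vector $((w^i_l-v_i)/\rho)_{i\in\mathcal G}$ lies on a deterministic ray. Its entries are bounded by $Z+\sqrt n$, so it lies on a deterministic segment of bounded length.

The product of this segment and the unit sphere has an $\eta$-net of size $C\eta^{-p}$. Apply (6) successively to the $g$ probes at each net point. This gives

$$\mathbb P(\chi_{\mathcal G}<\eta)\le C\eta^{-p}\eta^{g/(n+1)}\sigma^{-g}=C\eta^5\sigma^{-g},$$

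so $\mathbb E\chi_{\mathcal G}^{-4}\le C\sigma^{-g}$. Set $\chi=\min\{1,\nu^{-1}\sum_{\mathcal G}\chi_{\mathcal G}\}$. Then $D(\theta)\ge\chi\|\theta-\theta^*\|$ for all $\theta$, and Jensen's inequality proves item 1.

**Refined estimate.** Let $\sigma=1$. If $\bar D=0$, the error vanishes. Otherwise put $\Gamma=\theta^*-\bar\theta$, so that $y^i-\bar\theta z^i=w^i+\Gamma z^i$. The slope of $f_\tau$ lies in $[0,1]$, so

$$|f_\tau(w^i+\Gamma z^i)-f_\tau(w^i)-\Gamma z^i|\le Z\|\Gamma\|.$$

The left side is zero when $d(y^i-\bar\theta z^i)+Z\|\Gamma\|\le\tau$. By Markov's inequality, this condition fails for at most a fraction $(1+Z/\chi)\nu^{-1/4}$ of the probes. With $\Xi_\tau=\nu^{-1}\sum_if_\tau(w^i)\zeta^{i\top}$, we obtain

$$F(\Gamma)^{1/2}\le\|\Xi_\tau\|+Cs\chi^{-2}\nu^{-1/4}.$$

For fixed $\tau$, the summands of $\Xi_\tau$ are independent and centered, and $|f_\tau|\le2\tau$ entrywise. Hence $(\mathbb E\|\Xi_\tau\|^2)^{1/2}\le C\tau\nu^{-1/2}$. The random $\tau$ is a power of two below $2\nu^{1/4}s$. Summing over all these powers and using item 1 gives

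$$(\mathbb EF(\Gamma))^{1/2}\le Cs\nu^{-1/4}.\tag{7}$$

Let $\psi$ be the $p$-th singular value of $\Psi$. Expanding $F$ at its minimizer gives

$$(\psi^2+\nu^{-1/2})\|\Gamma-\hat\Gamma\|^2\le F(\Gamma).$$

Since $\mathbb E[z^i\zeta^{i\top}\mid\mathcal F_{t_i-n}]=G/3$, we have $\mathbb E\|\Psi-G/3\|^2\le C/\nu$. By Chebyshev's inequality, $\psi$ exceeds a positive constant except with probability $C/\nu$. Thus $\mathbb E(\psi^2+\nu^{-1/2})^{-1}\le C$.

Cauchy–Schwarz and (7) now give $\mathbb E\|\Gamma-\hat\Gamma\|\le Cs\nu^{-1/4}$. Projection onto $\Theta_\kappa$ at most doubles the error. ∎

### B. Learning Controller

Define

$$\gamma_1=g+2,\qquad\gamma_2=(\gamma_1+6)np+4,\qquad\gamma_3=(n+2)(\gamma_2+2)+\gamma_1+1,\qquad\beta_0=\frac1{\gamma_3+1}.$$

Given $\beta\in\{\beta_0,2\}$, epoch $j\ge0$ uses

$$N_j=2(n+1)g\,2^j,\quad\nu_j=g+\lfloor j^\beta\rfloor,\quad\kappa_j=\ln\nu_j,\quad\xi_j=\nu_j^{-\gamma_2},\quad\Delta_j=\frac{\nu_j^{\gamma_1+\gamma_2+3}}{N_j}.$$

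We drop the index $j$ within an epoch. The quantities $\bar\theta,\bar D,\hat\theta$ always come from the preceding epoch.

**Algorithm 1: Randomized Data-Driven RH LQR.** Draw independent coins $b_j\in\{0,1\}$ with $\mathbb P(b_j=1)=\nu_j^{-3}$. In epoch $j$, probe as in Section IV-A, with $\sigma_j=1$ if $b_{j+1}=1$ and $\sigma_j=\nu_j^{-3}$ otherwise. The nominal input is zero in epoch $0$. For $j\ge1$ it is chosen as follows.

- *Direct epoch* ($b_j=1$). Use $\bar u_k=\mu_{\hat\theta,1/N}(x_k)$.
- *Search epoch* ($b_j=0$).
  1. Let $a$ be the least integer power of two with $a\ge\bar D+1/N$. Put $\delta=a\nu^{-4}$ and $\bar h=h_{\bar\theta,\Delta}$.
  2. From a fixed maximal $a\nu^{-6}$-separated subset of $\Theta_\kappa$, list in increasing order of $J(\theta)$ the models with
  $$\|\theta-\bar\theta\|\le2\nu^{\gamma_1}a,\qquad\|h_{\theta,\delta}-\bar h\|_\kappa\le3\xi Na.\tag{8}$$
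  3. Use $\bar u_k=\mu_{\theta,\delta}(x_k)$, where $\theta$ is the first listed model. Delete this model if $\|x_{k+1}-\theta z_k\|_\infty>\epsilon+a\nu^{-5}$.
  4. If the list is empty, use $\bar u_k=\mu_{\bar\theta,\delta}(x_k)$.

Ordering unfalsified models by guaranteed cost follows [11]. The second test in (8) makes switching between them cheap.

**Theorem 2.** Under Assumption 1, Algorithm 1 has the following properties for every oblivious disturbance and every $T\ge2$.

1. If $\beta=\beta_0$, then $\mathbb E\mathcal R_T\le C(\log T)^{1-\beta_0}$.
2. Suppose that, for some $\omega>0$, all large $\kappa$ and all $\delta\in(0,1]$,
$$\|h_{\theta^*,0}-h_{\theta^*,\delta}\|_\kappa\le C\kappa^C\delta^\omega.\tag{9}$$
If $\beta=2$, then $\mathbb E\mathcal R_T\le C$.

*Proof.* Condition on the disturbance. Let $S_j$ be the sum of $d(w_k)$ over epoch $j$, and put $L_j=C_0\kappa_j^7$.

We have $\nu_j\to\infty$, and $N_j$ eventually exceeds every fixed power of $\nu_j$. Finitely many initial epochs contribute a constant. We therefore consider only $j\ge j_0$, with $j_0$ so large that $\theta^*\in\Theta_{\kappa_{j-1}}$, $Z\le\kappa_j$, $L_j\le\nu_j$ and $n\Delta_j\le\xi_j$.

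Call epoch $j$ *regular* if

$$\|h_{\theta^*,\nu^{-5}/N}-h_{\theta^*,2\Delta}\|_\kappa\le\xi.\tag{10}$$

This is a deterministic property of the plant. Let $\iota_j=0$ for regular epochs and $\iota_j=1$ otherwise.

Put $H_j=h_{\theta^*,1/N_j}$. Let $I\le\log_2T$ be the last epoch, truncated at time $T$. Define

$$Y_j=\sum_{k\in\text{epoch }j}\big(\ell(z_k)-J^*\big)+H_j(x_{\rm end})-H_j(x_{\rm start}).$$

On $|x|\le Z$, all $H_j$ are bounded by one constant, and $H_{j+1}-H_j\le\xi_j$ if epoch $j$ is regular. Hence

$$\mathcal R_T\le C+\sum_{j=j_0}^I(Y_j+\xi_j+C\iota_j).\tag{11}$$

In every epoch, the terms $L|u_k-\bar u_k|$ in (4) sum to at most $P_j=C\nu_j^2\sigma_j$. Since $\mathbb E\sigma_j\le2\nu_j^{-3}$, we have $\mathbb EP_j\le C/\nu_j$.

**Direct epochs.** Put $r=\|\hat\theta-\theta^*\|$ and $c_1=\epsilon\lambda(\theta^*)/2>0$. Continuity and nonnegativity of $\lambda$ give $\epsilon\lambda(\hat\theta)\ge c_1-Cr$. Summing (4) with $w=w_k$ yields

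$$Y_j-P_j\le C\nu+CLNr-c_1S_j .$$

Here and below, the term $-c_1S_j$ is omitted for $j=I$. When $b_j=1$, the preceding epoch had amplitude one. Lemma 1 therefore gives

$$\mathbb E[Y_j-P_j\mid b_j=1]\le C\nu_j+CL_j\nu_{j-1}^{-1/4}S_{j-1}-c_1S_j.\tag{12}$$

**Search epochs: a bound that always holds.** Put $\alpha=Na$. With $s$ and $\chi$ from the preceding epoch, $1\le\alpha\le2(1+Ns)$. A volume comparison bounds the length of the list by $M=C\nu^{(\gamma_1+6)np}$, so $M\xi\le C\nu^{-4}$.

Sum (4) over the intervals on which the model is constant. For listed models, replace the storage function at both endpoints by $\bar h$. By (8), the total cost of these replacements is at most

$$6M\xi\alpha\le C\alpha\nu^{-4}.\tag{13}$$

The same replacement for the fallback model costs at most $4L$. The values of $\bar h$ then telescope. Replacing $\bar h$ by $H_j$ at the ends of the epoch costs at most $2\|\bar h-H_j\|_\kappa\le4L$.

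Every model used is within $(2\nu^{\gamma_1}+1/\chi)a$ of $\theta^*$. Taking $w=w_k$ in (4), we get

$$Y_j-P_j\le C\nu\alpha(\nu^{\gamma_1}+1/\chi).\tag{14}$$

**Search epochs: the good case.** Suppose that $1/\chi\le\nu^{\gamma_1}$, and that the epoch is regular or $\alpha>\nu^{\gamma_2+1}$. Let $\theta^\circ$ be a point of the separated set within $a\nu^{-6}$ of $\theta^*$. It passes the first test in (8), because $\|\bar\theta-\theta^*\|\le\nu^{\gamma_1}a$. We claim that

$$\|h_{\theta^\circ,\delta}-\bar h\|_\kappa\le3\xi\alpha,\qquad\|H_j-\bar h\|_\kappa\le3\xi\alpha.\tag{15}$$

If $\alpha>\nu^{\gamma_2+1}$, then $\xi\alpha>L$, and (15) follows from item 2 of Theorem 1. Otherwise,

$$L\|\bar\theta-\theta^*\|\le\Delta/2,\qquad L\|\theta^\circ-\theta^*\|\le\delta/2,\qquad2\nu^{-5}/N\le\delta\le\Delta .$$

By (3) and monotonicity, the functions $\bar h$, $h_{\theta^\circ,\delta}$ and $H_j$ all lie between $h_{\theta^*,2\Delta}-\xi$ and $h_{\theta^*,\nu^{-5}/N}+\xi$ on $|x|\le\kappa$. By (10), this band has width at most $3\xi$. This proves (15).

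Thus $\theta^\circ$ is listed. It is never deleted, since $Za\nu^{-6}\le a\nu^{-5}$. The fallback is therefore not used, and every model used satisfies

$$J(\theta)\le J(\theta^\circ)\le J^*+a\nu^{-5}.$$

At a step without a deletion, take for $w$ in (4) the point of $W$ nearest to $x_{k+1}-\theta z_k$. Apart from probing, the right side of (4) is then at most $J^*+Ca\nu^{-4}$.

At a deletion take $w=w_k$, which adds at most $C\nu^{\gamma_1+1}a$. All deletions together add at most $CM\nu^{\gamma_1+1}a\le C\alpha\nu^{-4}$, because $\Delta\le1$. With (13) and (15), this gives

$$Y_j-P_j\le C\alpha\nu^{-4}.\tag{16}$$

**Search epochs: expectation.** Conditionally on the preceding probe times, Lemma 1 gives

$$\mathbb E\big[\chi^{-1}\mathbf 1\{1/\chi>\nu^{\gamma_1}\}\big]\le\nu^{-3\gamma_1}\,\mathbb E\chi^{-4}\le C\nu^{3g-3\gamma_1}=C\nu^{-6}.$$

By (14), the event $1/\chi>\nu^{\gamma_1}$ thus contributes at most $C(1+Ns)\nu^{-5}$.

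The only other case not covered by (16) is an irregular epoch with $\alpha\le\nu^{\gamma_2+1}$ and $1/\chi\le\nu^{\gamma_1}$. There (14) gives $C\nu^{\gamma_1+\gamma_2+2}$. Since $N_j\mathbb Es\le8S_{j-1}$,

$$\mathbb E[Y_j-P_j\mid b_j=0]\le C\nu_j^{-4}(1+S_{j-1})+C\iota_j\nu_j^{\gamma_1+\gamma_2+2}.\tag{17}$$

**Cancellation.** Weight (12) and (17) by their probabilities and sum over $j$. For $j_0\le j<I$, the coefficient of $S_j$ is at most

$$-c_1\nu_j^{-3}+CL_{j+1}\nu_j^{-3-1/4}+C\nu_j^{-4}.$$

Since $L_{j+1}=O(\ln^7\nu_j)$, this is negative when $j_0$ is large. The term in $S_{j_0-1}$ is bounded by a constant. Hence (11) gives

$$\mathbb E\mathcal R_T\le C+C\sum_{j=j_0}^I\Big(\nu_j^{-1}+\iota_j\nu_j^{\gamma_1+\gamma_2+2}\Big).\tag{18}$$

Under (9), only finitely many epochs are irregular, because $\Delta_j$ decays exponentially and $\xi_j$ only polynomially. For $\beta=2$ we also have $\sum_j\nu_j^{-1}<\infty$. This proves item 2.

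**Counting irregular epochs.** Fix $\nu$ and consider the epochs with $\nu_j=\nu$. The ball $|x|\le\kappa$ has a $\xi/(4\nu)$-net with at most $C\nu^{(\gamma_2+2)n}$ points. If epoch $j$ is irregular, then at some net point $x$ the function $\delta\mapsto h_{\theta^*,\delta}(x)$ drops by more than $\xi/2$ on the interval $[\nu^{-5}/N_j,\,2\Delta_j]$.

This function is monotone, with total drop at most $2\nu$. Since $N_j$ doubles, each $\delta$ lies in at most $C\ln\nu$ of these intervals. Each net point therefore accounts for at most $C\nu\ln\nu/\xi\le C\nu^{\gamma_2+2}$ epochs.

So at most $C\nu^{(\gamma_2+2)(n+1)}$ epochs with $\nu_j=\nu$ are irregular. Summing over $\nu\le\nu_I$ bounds the irregular part of (18) by $C\nu_I^{\gamma_3}$. For $\beta=\beta_0$, both this quantity and $\sum_{j\le I}\nu_j^{-1}$ are $O((1+I)^{1-\beta_0})$. This proves item 1. ∎

### C. Robust Stabilization

Algorithm 1 keeps the state bounded but never stops probing. To obtain convergence when the noise vanishes, we insert rest phases. They use the model-free bound

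$$J^*\ge\epsilon^2\operatorname{Tr}Q>0,$$

which follows by averaging the cost of any plan over independent uniform vertices of $W$.

**Algorithm 2: Stabilizing Data-Driven RH LQR.** For cycles $i=1,2,\dots$:

1. Apply $u_k=0$ until the sum of $\ell(z_k)-\epsilon^2\operatorname{Tr}Q$ over this rest phase exceeds $i$. The phase may last forever.
2. Run epochs $0,\dots,2^i$ of Algorithm 1 afresh, with $\beta=\beta_0$ and new random numbers.

**Theorem 3 (main result).** Under Assumption 1, Algorithm 2 has the following properties from every initial state.

1. It is defined at all times, and $\|u_k\|_\infty\le1$.
2. For every disturbance in $W$ and every outcome of the random numbers,
$$\sup_k|x_k|\le C\big(|x_0|+\sup_k|w_k|\big),\qquad\limsup_k|x_k|\le C\limsup_k|w_k|,$$
with $C$ independent of $x_0$. In particular, the origin is globally asymptotically stable when $w=0$.
3. For every oblivious disturbance and every $T\ge2$,
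$$\mathbb E\sum_{k<T}\ell(z_k)\le V_T(x_0;\theta^*)+C(\log T)^{1-\beta_0}.$$
The same bound holds with $TJ^*$ in place of $V_T(x_0;\theta^*)$.

*Proof.*

**Constraint satisfaction.** All models used are stable, so their RH laws exist by Theorem 1. Every input is a convex combination of points of $U$.

**Stability.** In this part, constants do not depend on $x_0$. For some $\rho<1$, every trajectory satisfies

$$|x_k|\le C\rho^k|x_0|+C.\tag{19}$$

Suppose a rest phase starts at $x$, and $|w_k|\le\bar w$ from then on. After $t$ steps its stage cost is at most $C\rho^{2t}|x|^2+C\bar w^2$. Fix $\bar w>0$ with $C\bar w^2\le\epsilon^2\operatorname{Tr}Q$. The running sum in step 1 then stays at most $C_2|x|^2$, for a constant $C_2$.

If $C_2|x_0|^2\le1$ and $\sup|w_k|\le\bar w$, the first rest phase never ends. The first bound of item 2 then follows from stability of $A^*$. Otherwise $|x_0|+\sup|w_k|$ exceeds a positive constant, and the bound follows from (19).

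If $\limsup|w_k|<\bar w$, some rest phase never ends, because the state is bounded and the thresholds $i$ diverge. The second bound then follows from stability of $A^*$. Otherwise it follows from (19).

**Cost.** Rest phase $i$ contributes at most $i+C$ to $\mathcal R_T$. Condition on the disturbance and on the history at the start of the $i$-th run of Algorithm 1. Its initial state has norm at most $Z$, and its remaining disturbance sequence is fixed. By Theorem 2, its expected contribution before time $T$ is at most $C2^{i(1-\beta_0)}$.

If cycle $i\ge2$ starts before $T$, then $2^{i-1}\le\log_2T$. Summing over cycles gives $\mathbb E\mathcal R_T\le C(\log T)^{1-\beta_0}$. Finally, $|V_T(x_0;\theta^*)-TJ^*|\le C$ by Theorem 1. ∎

**Remark 1.** By (1), no admissible controller has a worst-case expected cost lower than that of Algorithm 2 by more than $C(\log T)^{1-\beta_0}$. This includes controllers that know $\theta^*$ and $T$, and the controller of [4] whenever it remains feasible. We do not claim optimality for a particular noise law, or a comparable bound with high probability.

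Training data allow a local extension to unstable plants, with a restricted benchmark.

**Corollary 1.** Drop the stability requirement from Assumption 1. Suppose training data provide a gain $K$, a margin $\varrho>0$ and a set $\mathcal E$ with the following properties for every plant consistent with the data:

- $A+BK$ is Schur stable.
- For $x\in\mathcal E$, $v\in U$ and $w\in W$, the input $u=Kx+\varrho v$ lies in $U$, and $Ax+Bu+w\in\mathcal E$.

If Algorithm 2 chooses $v_k$, then Theorem 3 holds for $x_0\in\mathcal E$, with $V_T$ and $J^*$ taken over controllers of the form $u_k=Kx_k+\varrho v_k$, $v_k\in U$.

*Proof.* Invariance of $\mathcal E$ gives $u_k\in U$. The pair $(A^*+B^*K,\varrho B^*)$ is stable and controllable.

The preceding proofs use only that the stage cost is a quadratic form, strictly convex in the input and at least $x^\top Qx$, and that $\lambda$ is positive at the true plant. These properties hold for $\ell(x,Kx+\varrho v)$. For the last one, zero noise-free cost over $n$ steps forces $u_t=0$ and $Q(A^*)^tx_0=0$ for $t<n$, hence $x_0=0$. ∎

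### D. Complexity

Up to time $T$, the number of probes and the number of models examined are polynomial in $\log T$ for fixed $n,m$. Each model, however, requires $J(\theta)$ and the function (2), and the pilot estimate is a nonconvex minimization. Unlike [4], we give no semidefinite implementation. The exponent $\beta_0$ is small and has not been optimized.

## V. EXAMPLES

We examine plants with one state and $m$ inputs analytically.

### A. Bounded Regret

**Proposition 1.** If $n=1$ and Assumption 1 holds, then (9) holds with $\omega=1/3$. Hence Algorithm 1 with $\beta=2$ satisfies $\mathbb E\mathcal R_T\le C$ for all $T$ and all oblivious disturbances.

*Proof.* Write $h_\delta=h_{\theta^*,\delta}$ and $f(z)=|\theta^*z|+\epsilon$. The function $h_\delta$ is even and convex. Separating $T=1$ from $T\ge2$ in (2) therefore gives

$$h_\delta(x)=\min_{u\in U}\big[\ell(z)-J^*+(h_\delta(f(z))-\delta)_+\big].$$

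From $|x_0|\le\kappa$, follow the minimizers with $x_{t+1}=f(z_t)$. Then $|x_t|\le C\kappa$. Unrolling the recursion gives $c_T\le TJ^*+(T-1)\delta+h_\delta(x_0)$ for all $T\ge1$. Using the same inputs in the recursion for $h_0$ gives

$$h_0(x_0)\le h_\delta(x_0)+t\delta+(h_0(x_t))_+\qquad(t\ge1).\tag{20}$$

Let $z^\circ=(x^\circ,u^\circ)$ minimize $\ell$ over the convex set $\mathcal S=\{z\in\mathbb R\times U:f(z)\le x\}$. The law $u=u^\circ x/x^\circ$ keeps $|x|\le x^\circ$ at a stage cost of at most $\ell(z^\circ)$. So $J^*\le\ell(z^\circ)$.

The mean $\bar z$ of $z_1,\dots,z_T$ satisfies $f(\bar z)\le\bar x+C\kappa/T$. Since $|A^*|<1$, it is within $C\kappa/T$ of $\mathcal S$. Hence $\nabla\ell(z^\circ)^\top(\bar z-z^\circ)\ge-C\kappa/T$. Expanding $\ell$ at $z^\circ$ yields

$$\ell(z^\circ)+\frac1T\sum_{t=1}^T\ell(z_t-z^\circ)\le J^*+\delta+C\kappa^7/T.$$

Taking $\delta=0$ and $T\to\infty$ shows that $\ell(z^\circ)=J^*$, so $h_0(x^\circ)\le0$. For $\delta>0$, some $1\le t\le T$ has $|x_t-x^\circ|^2\le C(\delta+\kappa^7/T)$. Insert this in (20), use the Lipschitz bound on $h_0$, and take $T=\lceil\delta^{-2/3}\rceil$. This gives $\|h_0-h_\delta\|_\kappa\le C\kappa^{11}\delta^{1/3}$. ∎

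By (1) and Theorem 1, this cost guarantee is optimal up to an additive constant.

### B. Randomization Is Necessary

**Proposition 2.** Let $n=1$, $m\ge3$, $\epsilon=1/2$, $Q=1$, $R=I$ and $x_0=0$. For every deterministic controller with inputs in $U$ and no training data, there are a plant satisfying Assumption 1 and a fixed sequence in $W$ such that

$$\mathcal R_T\ge c\,T^{1-2/m}(\log T)^{-4/m}-C\qquad(T\ge2),$$

where $c,C>0$ depend only on $m$.

*Proof.* Let $Z=3(1+\sqrt m)$. Let $E$ be the set of unit vectors $e=(e_x,e_u)\in\mathbb R^{1+m}$ within $1/Z$ of $(4/5,3/5,0,\dots,0)$. For $e\in E$, consider

$$x_{k+1}=x_k-\tfrac12e^\top z_k+w_k.$$

Here $A\in[1/2,3/4]$ and $B\ne0$, and all admissible trajectories have $|z_k|\le Z$. The law $u=e_ux/e_x$ keeps $|x|\le e_x$ and $|z|\le1$. Thus $J^*\le1$.

Put $\delta_k=c'[(k+2)\ln^2(k+2)]^{-2/m}$ with $c'>0$ small. Feed the controller the states

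$$x_{k+1}=x_k+\tfrac12(1-y_k),\qquad y_k=\min\Big\{(1-\delta_k)|z_k|,\ \max_{e\in E}e^\top z_k\Big\}.$$

The unit vectors with $e^\top z_k>(1-\delta_k)|z_k|$ form a cap of area at most $C\delta_k^{m/2}$. For small $c'$, these areas sum to less than the area of $E$. Hence some $e\in E$ satisfies $e^\top z_k\le y_k$ for every $k$.

For this plant, the trajectory corresponds to $w_k=(1-y_k+e^\top z_k)/2$. Since $E$ has diameter at most $2/Z$,

$$1/2-|z_k|/Z\le w_k\le1/2 .$$

By induction, $w_k\in W$ and $|z_k|\le Z$ for all $k$. Finally,

$$|z_k|^2+4(x_{k+1}-x_k)\ge|z_k|^2-2(1-\delta_k)|z_k|+2\ge1+\delta_k.$$

Summing gives $\mathcal R_T\ge\sum_{k<T}\delta_k-4Z$, which proves the claim. ∎

## VI. CONCLUSIONS

Under Assumption 1 and oblivious noise with a known bound, not knowing the plant adds only a sublogarithmic term to the optimal worst-case expected cost of input-constrained LQR. The same controller satisfies the constraints and is robustly stabilizing for every disturbance in the box. Randomization cannot be removed in general.

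Whether bounded regret holds in every state dimension remains open, and a proof of (9) would suffice. Efficient implementations and the unrestricted benchmark for unstable plants are also left open.
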